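# Tagged Queries meet Time-Varying Links: The Backlog Limits of Distributed Network Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stream of queries whose data are combined inside an $n$-node network, where only packets with the same query tag may be combined. Capacities vary arbitrarily, but the traffic of every time frame is feasible with slack $\epsilon$. For routing, backpressure then guarantees polynomial backlog. We show that no online policy extends this guarantee to computation without coding across queries. For the sum of $k$ sources, added in any order, the optimal worst-case backlog is $2^{k\pm o(k)}$ when $n\le k^2$, $\epsilon=1/(9k^2)$, and the frame length and capacities are suitable polynomials in $k$. On the same hard instances, a policy that may ignore tags clears every frame. For a prescribed computation tree with Strahler number $s$, the optimal backlog lies between $n^{s}$ and $n^{s+4}$, up to factors independent of $n$. This lower bound holds near capacity, and at every load if links are one-way and operations are restricted to given nodes. The upper bounds come from one policy, backpressure on query configurations, which uses global queue information and applies to every computation DAG.

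## I. Introduction

Sensor analytics, distributed learning and many edge services repeat one computation over a stream of requests. The operands originate at different places, and combining them on their way to the destination saves bandwidth. At the network edge, the links that carry them come and go as devices move or sleep.

Destounis, Paschos and Koutsopoulos [1] singled out the feature that separates such systems from assembly lines: each packet carries the *tag* of its query, and only packets with equal tags can be combined. For two sources and fixed capacities, they bounded the query rate by dropping this constraint. They then approached the bound with a policy built on backpressure (BP) [2]. In their setting, tags cost no throughput. They pointed to more sources, wireless networks and a free choice of computation graph as extensions.

Throughput is only part of the appeal of BP. In routing, suitable versions of it keep the backlog polynomial even when an adversary controls links or arrivals [3], [4]. This leads to our question: *how much backlog does an online policy need to sustain a stream of tagged computations over arbitrarily varying links?*

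### A. Motivating Example

Two queries arrive in each frame. Source 1 can send one packet to each of two computation nodes $b_0,b_1$. Source 2 can send one packet to each of two relays $a_0,a_1$. A coin then decides whether the relays are connected to $b_0,b_1$ straight or crossed.

Without tags the coin is irrelevant, since each computation node receives one packet of each kind. With tags, the two packets of a query miss each other half of the time, and the query loses a frame.

Now suppose that the packet at the relay is a partial sum. It has collected some sources, and the rest of its route was meant to supply exactly the others. After the lost frame, that route may supply a different set. The query must wait for the old route to return, and meanwhile a slower part of the network changes too. We show that this effect compounds, and that each source nearly doubles the wait.

### B. Related Work

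Static computation rates are described by packings of embeddings in [6], [7]. Dynamic policies are given in [8] for aggregation, in [1] for two tagged sources, and in [9] for data-intensive pipelines. Recently, Li et al. [10] treated arbitrary service DAGs with i.i.d. link states. They showed that synchronization does not shrink the capacity region, and proved rate stability of the physical queues. These works do not determine how much backlog is unavoidable.

Processing networks with exchangeable parts are studied in [11], and fork-join control with fixed routes in [12]. The closest lower bounds concern a single aggregation in a dynamic graph [13], [14]. In particular, [14] shows that an online algorithm may never finish when each node transmits only once. For a stream, stability is achievable and the issue is its cost. Our proofs also use queries that transmit only once on each group of links, but we derive this property from the link capacities.

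Our policy combines known ideas. The capped potential and its analysis follow the adversarial routing literature [3], [4], and our feasibility condition resembles the lookahead benchmark of [5]. Queues indexed by subsets of terminals are used for multicast in [15]. Evaluating the more demanding operand first is the register allocation rule of Ershov [16] and of Sethi and Ullman [17].

### C. Our Contribution

We give nearly matching bounds on the worst-case backlog. The lower bounds require no complexity assumption. They apply to centralized, randomized policies that know the law of the environment.

- **Summation.** With slack $1/(9k^2)$, summing $k$ sources can require backlog $2^{k-o(k)}$ on at most $k^2$ identical nodes. Backlog $2^{k+O(\log^2k)}$ suffices whenever all parameters are polynomial in $k$ (Theorems 1 and 2).
- **Trees.** For every prescribed tree, the exponent of $n$ is its Strahler number, up to an additive 4. The lower bound needs either small slack, or one-way links and restricted operations (Theorems 3 and 4).
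- **General DAGs.** A DAG of width $\omega$, defined in Section IV-B, admits backlog $O(n^{\omega+4})$. For a forward pass followed by a backward pass, this exponent is optimal up to an additive 5, given small slack and restricted operations (Theorems 4 and 5).
- **Spare capacity.** For the balanced binary tree with $k$ inputs on two-way links, the exponent lies between $\Omega(\mu/\log\mu)$ and $2\mu+5$ when $\mu=\min\{\log_2k,1/\epsilon\}$ is large (Theorem 6).

Section II gives the model, Section III treats summation, and Section IV treats prescribed DAGs. Section V concludes. The longer proofs are in the Appendix.

## II. Model and Problem Statement

### A. Network, Resources and Query Streams

The network has $n\ge2$ nodes. Its links are either all *one-way* or all *two-way*. The two directions of a two-way link share its capacity, as in [1]. A *resource* is a link or the processor of a node, so there are at most $n^2$ resources.

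In slot $t$, resource $e$ can perform $R_e(t)\in\{0,\dots,R\}$ transmissions or operations. At the start of the slot, $A(t)\le R$ queries arrive. Each query generates $k$ input packets, bearing its tag, at fixed source nodes. Its result must reach a destination $d$. A packet received or produced in one slot can be used from the next slot on.

The sequence of arrivals and capacities is the *environment*. A policy is *online* if its decisions in slot $t$ use the environment only up to slot $t$.

### B. Operations and Embeddings

We consider two kinds of task.

In *summation*, $k\ge2$ and any node may replace two packets with the same tag by their sum. Every binary tree on the inputs is thus a valid computation graph.

A *prescribed DAG* $H$ has inputs, operations, one output and $m$ arcs, each arc representing a distinct packet. Each input has one outgoing arc, the output has one incoming arc, and each operation has both kinds. Executing operation $v$ consumes its incoming packets and produces its outgoing ones. This must happen at a node in a given set $\mathcal N_v$. Nodes are *identical* if every $\mathcal N_v$ contains all nodes. Otherwise operations are *restricted*.

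We call $H$ a *tree* if each operation has one outgoing arc and at least two operands. The *Strahler number* of an input is 0. That of an operation is the largest value among its children, plus one if this value occurs at least twice. The Strahler number $s$ of the tree is that of its last operation. The balanced binary tree has $s=\log_2k$.

An *embedding* assigns an allowed node to each operation and a simple network path to each arc. For summation it also chooses the tree.

### C. Queueing Model

The system starts empty. The *backlog* $B(t)$ counts the queries that have arrived by slot $t$ and were not completed before it. We write
$$\bar B=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,B(t).$$

A *trail* of a query is a sequence of its transmissions in increasing slots, each starting where the previous one ended. A completed query has a trail from each of its sources to $d$.

Our policy never copies a packet. The lower bounds allow copying and recomputation, provided that every packet is derived from the data of a single query.

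### D. Problem Formulation

Divide time into frames of $w$ slots, and let $0<\epsilon<1$. An environment is *$(w,\epsilon)$-admissible* if for every frame $F$ there is a distribution over embeddings such that
$$\Big(\sum_{t\in F}A(t)\Big)\,\mathbb E[\text{number of uses of }e]\le(1-\epsilon)\sum_{t\in F}R_e(t)\qquad\text{for all }e. \tag{1}$$
We seek the smallest backlog that an online policy can guarantee in all admissible environments. An *instance* is a network together with a random environment that is admissible on every sample path.

## III. Summation of $k$ Sources

### A. Backlog Lower Bound

**Theorem 1.** *Let $k\ge8$, $3\le\ell\le k-2$ and $\epsilon\le1/(9k^2)$. Put $q=\binom{\ell}{\lfloor\ell/2\rfloor}$ and $r=\lfloor(k-2)/\ell\rfloor$. For either kind of link, there is a summation instance with $k+2rq+6$ identical nodes, $w\le3k$ and $R\le17k^2$, on which every online policy has*
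$$\bar B\ge(q-1)^r.$$
*On this instance, every frame can be cleared within that frame by a policy that sees the frame in advance, and also by an online policy that may ignore tags.*

With $\ell=3$, the bound is $2^{\lfloor(k-2)/3\rfloor}$ on at most $3k+2$ nodes. The backlog is thus exponential even in the size of the network.

We first reduce backlog bounds to statements about one query. Suppose that $\lambda$ queries arrive in the first slot of each frame. Suppose also that the links are divided into *classes*, each of total capacity at most $\rho\lambda$ per frame.

Fix an integer $T\ge1$. The *window* of a query consists of the $T$ frames starting with its arrival. The query is *fast* if it is completed in its window. Let $Y_e$ count its transmissions over class $e$ during the window.

**Lemma 1.** *Let $\eta>0$. If $\bar B<\eta\lambda T$, then for some $N$, a query chosen uniformly from the first $N$ frames satisfies*
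$$\mathbb P(\text{fast})\ge1-\eta,\qquad \mathbb E Y_e\le\rho+\eta\quad\text{for every class }e.$$

*Proof.* A query that is not fast stays in the backlog for at least $Tw$ slots. If the first inequality failed for all large $N$, the expected backlog summed over the first $(N+T)w$ slots would be at least $\eta\lambda NTw$. This would give $\bar B\ge\eta\lambda T$. So the first inequality holds for arbitrarily large $N$.

All the windows lie in the first $N+T$ frames. Hence $\mathbb EY_e\le\rho(N+T)/N$, which is at most $\rho+\eta$ for large $N$. ∎

We will combine this with the inequality
$$\mathbb P(Y_e\ge2)\le\mathbb EY_e-\mathbb P(Y_e\ge1). \tag{2}$$

**The ladder network.** Fix integers $r\ge1$, $q\ge2$ and $M\ge1$, and put $\kappa=M+1$. The *spine* is the sequence of layers
$$\{o\},\ U_r,\dots,U_1,\ \{a_0,a_1\},\ \{b_0,b_1\},\ Z_1,\dots,Z_r,\ \{d\}.$$
For each of $q$ colors $c$, the layers $U_j$ and $Z_j$ contain nodes $u_{j,c}$ and $z_{j,c}$. Level $j$ runs through its colors cyclically and holds each for $(q-1)^{j-1}$ frames. In $U_j$ and $Z_j$, only the node of the current color is *active*. The other spine nodes are always active.

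A frame has $w=k+4r+6$ slots, and $\lambda=2M$ queries arrive in its first slot. Links have zero capacity except as follows.

- The links between layers $h$ and $h+1$ form *spine class* $h$, for $1\le h\le2r+3$. In slot $k+2h$, the links between active nodes of these layers are open. The exception is that $a_i$ is joined only to $b_{i\oplus\sigma}$, where $\sigma$ is a fresh fair coin in each frame.
- One source, the *key*, has links to $b_0$ and $b_1$. They form a class and are open in slot 1.

The open links of a class share a capacity of $2\kappa$ equally, so $\rho=1+1/M$. Every processor has capacity $2\kappa$ in every slot. One-way links point toward $d$.

Call a query *regular* if the following hold in its window:

1. It uses each spine class exactly once, and these transmissions form a trail from $o$ to $d$.
2. It uses the key class exactly once, entering the node $b_i$ of that trail before the trail leaves it.
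3. For every $j$, the trail visits nodes of the same color in $U_j$ and $Z_j$.

**Lemma 2.** *Let $T=(q-1)^r$. Under any online policy, each query is regular with probability at most $1/2$.*

*Proof.* Consider the first transmission of the query between $U_1$ and $\{a_0,a_1\}$, if there is one. Let $t_0$ be its frame and $a_i$ its endpoint. Let $E$ be the event that the query has already used the key class, first with endpoint $b_{i'}$, and that the coin of frame $t_0$ equals $i\oplus i'$. This coin is revealed only later, so $\mathbb P(E)\le1/2$.

Suppose that the query is regular and $E$ fails. Let $D_j$ be the frame in which its trail enters $Z_j$, minus the frame in which the trail leaves $U_j$. The layers are nested, so $D_{j+1}\ge D_j$.

If $D_1=0$, the trail passes through $a_i$ and $b_{i\oplus\sigma}$ within frame $t_0$. The key packet must have reached $b_{i\oplus\sigma}$ by slot 1 of that frame, which implies $E$. Hence $D_1\ge1$.

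Now suppose that $D_j\ge(q-1)^{j-1}$. The two frames defining $D_j$ lie in different holding periods of level $j$, and they have the same color by condition 3. At least $q-1$ complete periods therefore lie between them, so $D_j>(q-1)^j$. By induction $D_r>T$, which is impossible within the window. ∎

*Proof of Theorem 1.* Take the ladder with $M=8k^2$, and give each source its own node. Besides the key, choose $r$ disjoint groups $S_1,\dots,S_r$ of $\ell$ sources. At least one source is left over.

Identify the colors of level $j$ with the subsets of $S_j$ of size $\lfloor\ell/2\rfloor$. When the current color is $c$, the following links are open in slot 1, each with capacity $2\kappa$:

- from each source in $c$ to $u_{j,c}$;
- from each source in $S_j\setminus c$ to $z_{j,c}$;
- from each leftover source to $o$.

The links of one source form a class. Since $2r+3\le k$, we have $w\le3k$, and $R=2\kappa\le17k^2$.

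*Admissibility.* Suppose that the coin is known. Send the key packets of $M$ queries to each $b_i$. Each active node adds up its source packets in slots $2,\dots,k$. The partial sums then travel along the spine, with at most one addition between consecutive hops. Each partial sum takes the relay that leads to its key packet.

This clears the frame using at most a fraction $M/\kappa\le1-\epsilon$ of each resource. If tags may be ignored, sending $M$ partial sums to each relay works for both values of the coin.

*Lower bound.* Suppose that $\bar B<T=(q-1)^r$, and apply Lemma 1 with $\eta=1/M$. A fast query uses every source class. By (2), a given source class is used more than once with probability at most $3/M$. So, with probability at least $1-(3k+1)/M$, the query is fast and uses each source class exactly once.

On this event, no transmission enters a source, since each source needs its one transmission to start its own trail. The trail of a leftover source then stays on the spine and uses every spine class. Applying (2) again, a given spine class is used more than once with probability at most $(3k+3)/M$. There are at most $k$ spine classes. The query is therefore fast and uses *every* class exactly once with probability at least
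$$1-\frac{3(k+1)^2}{8k^2}>\frac12.$$

Such a query is regular. The trail of a leftover source contains all the spine transmissions, each directed forward, which gives condition 1. The trail of any other source must continue along these transmissions. It therefore enters a node of the spine trail before that trail leaves it, which gives condition 2.

Finally, let the spine trail visit $u_{j,c}$ and $z_{j,c'}$. A source in $c'$ has no link to $z_{j,c'}$, so it must enter at $u_{j,c}$ and belong to $c$. Thus $c'\subseteq c$. The two sets have equal size, so $c'=c$, which is condition 3. This contradicts Lemma 2. ∎

### B. Achieving the Bound with Backpressure on Configurations

The policy keeps queues of whole queries. The *configuration* of a query records where its packets are. For summation it is the multiset of their positions. For a prescribed DAG it lists the existing packets and the position of each.

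Let $x_0$ be the initial configuration and $\bot$ the completed one. Fix a set $\mathcal X$ of uncompleted configurations containing $x_0$. A *move* of resource $e$ is one transmission or operation on $e$ that turns some $x\in\mathcal X$ into some $y\in\mathcal X\cup\{\bot\}$. Put $K=n^2R$, which bounds the number of moves in a slot.

> **Policy $\pi_\theta$.** In each slot, after the arrivals, let $Q_x$ be the number of queries in configuration $x$. Set $P_x=\min\{Q_x,\theta\}$ and $P_\bot=0$.
>
> Each resource $e$ selects a move $x\to y$ of its own with the largest difference $\Delta_e=P_x-P_y$. If $\Delta_e\ge2K$, it applies this move to $R_e(t)$ queries. Otherwise it idles.

Different resources take different queries. This is possible because a queue that is served holds at least $2K$ of them. Every move acts on a single query, so the tag constraint always holds.

**Theorem 2.** *For summation on any network, there is a choice of $\mathcal X$ and $\theta$ such that, in every $(w,\epsilon)$-admissible environment and every slot, $\pi_\theta$ has*
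$$B(t)\le84\,k\,2^k\,n^{\lfloor\log_2k\rfloor+4}\,wR/\epsilon .$$

A *route* is a sequence of moves from $x_0$ to $\bot$. The next lemma reduces all our upper bounds to counting configurations.

**Lemma 3.** *Suppose that in every frame, (1) holds for a distribution over routes with at most $L$ moves. With $\theta=\lceil6wKL/\epsilon\rceil$, policy $\pi_\theta$ satisfies*
$$B(t)\le3|\mathcal X|\theta\le21\,|\mathcal X|\,L\,n^2wR/\epsilon .$$

*Proof.* Define
$$\Phi=\sum_{x\in\mathcal X}\sum_{i=1}^{Q_x}\min\{i,\theta\}.$$
An arrival raises $\Phi$ by at most $\theta$. Perform the moves of a slot one at a time. Queue lengths stay within $K$ of the values used by the policy, so each move of $e$ lowers $\Phi$ by at least $\Delta_e-2K\ge0$. A queue other than $Q_{x_0}$ receives queries only when its length is at most $\theta-2K$. It therefore never exceeds $\theta$.

Consider a frame $F$ with $\lambda$ arrivals. Let $\delta_e$ be the largest difference $P_x-P_y$ over the moves of $e$ just before $F$. Each queue changes by at most $w(K+R)\le2wK$ during $F$, so $\Delta_e\ge\delta_e-4wK$ throughout. The moves in $F$ thus lower $\Phi$ by at least
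$$\sum_e(\delta_e-6wK)^+\sum_{t\in F}R_e(t). \tag{3}$$

Suppose that $Q_{x_0}\ge\theta$ just before $F$. The differences along any route telescope to $\theta$. Hence the terms $(\delta_e-6wK)^+$ along the route sum to at least $\theta-6wKL\ge(1-\epsilon)\theta$. By (1), expression (3) is at least $\lambda\theta$, and $\Phi$ does not increase over $F$.

Otherwise all queues are at most $\theta$ before $F$, and $\Phi\le|\mathcal X|\theta^2+\theta wR$ after it. By induction, this bound holds at every frame boundary.

Finally, $\sum_xQ_x\le\Phi/\theta+|\mathcal X|\theta$, and at most $wR$ queries arrive within a frame. So $B(t)\le2|\mathcal X|\theta+2wR\le3|\mathcal X|\theta$. ∎

*Proof of Theorem 2.* The packets of a query always hold the sums over a partition of its inputs. Hence it does not matter which of several co-located packets a move uses, and a sole packet at $d$ is the correct result.

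Execute an embedding one action at a time, as follows. For each addition, first evaluate the child with more inputs and carry its result to the assigned node. Then do the same for the other child, and add.

Call a packet *started* unless it is an input that has not yet moved. The second child has at most half of the inputs. By induction, at most $z=\lfloor\log_2k\rfloor+1$ started packets exist at any time.

Let $\mathcal X$ consist of the uncompleted configurations that occur in these executions, over all embeddings. Each is specified by a subset of the inputs and at most $z$ further positions, so $|\mathcal X|\le2^k\cdot2n^z$. Each embedding gives a route with the same resource use and at most $2kn$ moves. Lemma 3 completes the proof. ∎

**Corollary 1.** *Over summation instances with $n\le k^2$, $w\le3k$, $R\le17k^2$ and $\epsilon=1/(9k^2)$, the optimal worst-case backlog is $2^{k\pm o(k)}$.*

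*Proof.* Theorem 2 gives $2^{k+O(\log^2k)}$. In Theorem 1 take $\ell=\lceil\log_2k\rceil$. Then $2^\ell/(\ell+1)\le q\le2^{\ell-1}<k$. It follows that $k+2rq+6\le k^2$ and
$$r\log_2(q-1)\ge k-O(k\log\log k/\log k).\qquad\blacksquare$$

## IV. A Prescribed Computation DAG

The ladder exploits changes in the order of summation. We now fix the computation graph, both for the policy and in the admissibility condition (1).

### A. Backlog Lower Bound for Trees

**Theorem 3.** *Let $H$ be a tree with $m$ arcs and Strahler number $s$, and put $\gamma=\lceil1/(1-\epsilon)\rceil$. Assume either of the following:*

*(a) $\epsilon\le1/(25m)$, nodes are identical, and links are of either kind;*

*(b) $\epsilon$ is arbitrary, links are one-way, and operations may be restricted.*

*For every $n\ge(50\gamma m)^6$ there is an $n$-node instance, with $w=2m$ and $R$ polynomial in $m$ and $\gamma$, on which every online policy has*
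$$\bar B\ge\left\lfloor\frac{n}{(50\gamma m)^6}\right\rfloor^{s}.$$
*If $H$ is binary, the bound in case (a) also holds for summation.*

In a tree, a policy can hold intermediate results back and try to synchronize its branches. We defeat this by drawing colors at random.

**The tree network.** Divide the operations into connected *blocks* with levels $1,\dots,r$. The block of the last operation has level $r$. A block of level $j\ge2$ has at least two child blocks, all of level $j-1$. A block of level 1 has none.

Insert a *relay* vertex on every input arc and assign it to the block of its parent. The resulting tree $H'$ has $m$ inner vertices (operations and relays) and at most $2m$ arcs.

Fix integers $g\ge1$, $\Lambda\ge m$ and $\kappa>M\ge1$, and put
$$G=8\Lambda^2,\qquad q=48\Lambda^3g.$$
The network has one source for each input, the destination, and a node $(v,c,i)$ for each inner vertex $v$, color $c\in\{1,\dots,q\}$ and *lane* $i\in\mathbb Z_G$. This makes at most $2mqG$ nodes.

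The *phases* of level $j$ are consecutive intervals of $g^{j-1}$ frames, starting with the first frame. Each block draws a uniform color in each phase of its level. Each relay $u$ draws a uniform shift $\sigma_u\in\mathbb Z_G$ in each frame, and $\sigma_u=0$ for all other vertices. All draws are independent.

Each arc $(u,v)$ of $H'$ defines a class of links. Once per frame, the links
$$(u,c_u,i)\longrightarrow(v,c_v,i+\sigma_u),\qquad i\in\mathbb Z_G,$$
open with capacity $\kappa$, where $c_u,c_v$ are the current colors of the blocks of $u$ and $v$. A source or the destination stands for all colors and lanes. Arcs leaving inputs open in slot 1. The other $m$ arcs open in slots $2,4,\dots,2m$, children before parents. Processors have capacity $\kappa$ in every slot, and $\lambda=MG$ queries arrive in slot 1 of each frame.

A policy that knows the shifts can assign $M$ queries to each lane, execute operations in odd slots, and clear the frame. The environment is therefore admissible if $M/\kappa\le1-\epsilon$. A policy that may ignore tags can do the same without knowing the shifts.

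A *witness* for a query consists of a union $W$ of input-to-output paths of $H'$, and one transmission of the query in the class of each arc of $W$. We require that:

- the transmissions along each input-to-output path of $W$ form a trail;
- if $W$ meets a block of level at least 2, it meets at least two of its child blocks;
- if $W$ meets a block of level 1, it contains at least two of its relays.

Order the transmissions of a query by slot, breaking ties by a fixed rule.

**Lemma 4.** *Let $T=g^r$. Under any online policy, each query has a witness within its window and among its first $\Lambda$ transmissions with probability at most $1/4$.*

The proof is in Appendix A. Its main point is that the returns of colors already used by a query are dominated by independent rare events, however the policy coordinates the branches.

*Proof of Theorem 3.* We first form blocks with $r=s$. Consider a subtree with Strahler number at least $j$. If $j=1$, its operations form one block. If $j\ge2$, a lowest vertex with Strahler number at least $j$ has two children with Strahler number $j-1$. Divide their subtrees recursively, and let the remaining operations form a block of level $j$. With these blocks, $W=H'$ meets the last two requirements on a witness.

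Take $\Lambda=32\gamma m$ and $g=\lfloor n/(50\gamma m)^6\rfloor$. Since $\gamma\ge2$, the network has at most $768m\Lambda^5g\le12\Lambda^6g\le n$ nodes. Add isolated nodes to reach $n$. Choose
$$(M,\kappa,\eta)=\Big(24m,\ 24m+1,\ \frac1{24m}\Big)\ \text{in case (a)},\qquad(M,\kappa,\eta)=\Big(1,\ \gamma,\ \frac12\Big)\ \text{in case (b)}.$$
Both choices are admissible, with $R=\kappa G$.

Suppose that $\bar B<T=g^s$. Since $\eta\lambda\ge1$, Lemma 1 applies with $\rho=\kappa/M$. The query makes at most $4\gamma m$ transmissions in its window on average. It therefore makes more than $\Lambda$ with probability at most $1/8$.

*Case (a).* Call an input *clean* if $Y_e\le1$ for every arc $e$ incident to an inner vertex of its path to the output. For a fast query, the trail of an input projects to a walk in $H'$ that uses every arc of this path. If the input is clean, the walk cannot reverse or enter a side branch, because it would then use an arc twice. Thus:

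$(*)$ *For a fast query, the trail of a clean input consists of the unique transmissions on the arcs of its path.*

A fast query uses every class, so (2) gives $\mathbb P(Y_e\ge2)\le3/M$. All inputs are therefore clean except with probability $6m/M=1/4$. By $(*)$, the event of Lemma 4 has probability at least $1-\eta-1/8-1/4>1/4$, a contradiction. This argument uses only trails, so it applies to summation as well.

*Case (b).* Allow operation $v$ only at the nodes $(v,c,i)$. All links lead toward the output. Each operand of an executed operation thus came directly from the node that produced it, or from a source through a relay. Tracing back from the result of a fast query gives a witness with $W=H'$. The event of Lemma 4 then has probability at least $1/2-1/8>1/4$, again a contradiction. ∎

### B. Achieving the Bound for Trees, and Extending to All DAGs

A *plan* for a DAG orders the steps "carry this arc" and "execute this operation" consistently with their dependencies. Between steps, an operation is *occupied* in either of two situations:

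- one of its operands has been carried, but it has not been executed;
- it has been executed, but one of its results has not been carried.

The *width* $\omega$ of the DAG is the minimum, over plans, of the largest number of operations occupied at once.

**Theorem 4.** *For any prescribed DAG and any network, there is a choice of $\mathcal X$ and $\theta$ such that, in every $(w,\epsilon)$-admissible environment and every slot, $\pi_\theta$ has*
$$B(t)\le42\,m^2\,n^{\omega+4}\,wR/\epsilon .$$
*For a tree, $\omega\le s$.*

*Proof.* Fix a plan of width $\omega$. It has at most $2m$ steps. Let $\mathcal X$ consist of the uncompleted configurations that occur when an embedding is executed according to this plan, one hop or operation at a time.

Such a configuration is determined by the current step, the nodes of the operations occupied at the start of that step, and the position of the packet being carried. Hence $|\mathcal X|\le2mn^{\omega+1}$. Each embedding gives a route with the same resource use and at most $mn$ moves. Now apply Lemma 3.

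For a tree, handle the children of each operation $v$ in decreasing order of Strahler number. Evaluate each child recursively and carry its result, and finally execute $v$. Operation $v$ is unoccupied while its first child is evaluated, and every later child has a smaller Strahler number than $v$. Induction gives $\omega\le s$. ∎

Under either hypothesis of Theorem 3, the optimal exponent of $n$ therefore lies in $[s,s+4]$. Likewise, for summation with fixed $k$ and $\epsilon\le1/(50k)$, Theorems 2 and 3 place it between $\lfloor\log_2k\rfloor$ and $\lfloor\log_2k\rfloor+4$.

### C. DAGs that Reuse Intermediate Results

A tree has logarithmic width, but a general DAG can have linear width. Let $H_r$ be the path of operations
$$F_r\to\dots\to F_1\to C\to F'_1\to\dots\to F'_r$$
with additional arcs $F_j\to F'_j$. One input feeds $F_r$, another feeds $C$, and $F'_r$ feeds the output. This is the dependency pattern of a forward pass, a loss evaluation and a backward pass. It has $m=3r+3$ arcs.

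**Theorem 5.** *The DAG $H_r$ has width at most $r+1$. Let $\epsilon\le1/(25m)$ and $n\ge4r+7$. For either kind of link, there is an $n$-node instance with restricted operations and $w,R=O(r)$ on which every online policy has*
$$\bar B\ge\left(\left\lfloor\frac{n-7}{2r}\right\rfloor-1\right)^{r}.$$

The optimal exponent thus lies in $[r,r+5]$, and two sources already suffice for exponential backlog. The proof, in Appendix B, lets the additional arcs enforce the color condition in the ladder.

### D. Trading Capacity for Backlog on Two-Way Links

On two-way links, an intermediate result can return to a source and wait there, so that its position need not be recorded. This costs bandwidth. The next theorem shows how much it can gain, and that some restriction on $\epsilon$ in Theorem 3(a) is necessary.

**Theorem 6.** *Let the links be two-way.*

*(i) For every tree and network, a suitable $\pi_\theta$ has $B(t)=O(m^2wR\,\epsilon^{-3})\,n^{\lceil2/\epsilon\rceil+4}$ in every $(w,\epsilon)$-admissible environment.*

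*(ii) Let $H$ be the balanced binary tree with $k=2^h$ inputs, and let the integer $r\ge1$ satisfy*
$$r\lceil\log_2(2r)\rceil\le\min\{h,\ 1/(100\epsilon)\}.$$
*For every $n\ge(100m)^6$ there is an instance with $n$ identical nodes, and with $w,R$ polynomial in $m$, on which every online policy has $\bar B\ge\lfloor n/(100m)^6\rfloor^r$. Several inputs may share a source node in this instance.*

The proof is in Appendix C. Together with Theorem 4, it places the exponent for the balanced tree between $\Omega(\mu/\log\mu)$ and $2\mu+5$ when $\mu=\min\{\log_2k,1/\epsilon\}$ is large.

### E. Discussion on $\pi_\theta$

The policy uses no link statistics and no dummy packets. It needs $w$, $R$ and $\epsilon$ to set its thresholds. Each resource applies an ordinary BP comparison, but a configuration involves several nodes. We have assumed that configuration counts and tag choices can be shared at no cost. We do not claim a local implementation.

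Each query has only one packet in motion at a time, and parallelism comes from serving different queries. This keeps the number of configurations small, and explains why the register count of a formula governs its backlog.

## V. Conclusions

Tags cost no throughput in the model of [1], but over arbitrarily varying links they have a large cost in backlog. Near capacity, the worst-case cost is $2^{k\pm o(k)}$ for summing $k$ sources in a network of polynomial size. For a prescribed tree, its exponent in the network size is the Strahler number up to an additive constant. Backpressure on configurations attains both bounds.

The hard environments vary on many time scales, so the lower bounds say nothing about i.i.d. links. Three questions remain open: the exponent for an arbitrary DAG, the backlog of summation at constant slack, and whether coding across queries can restore a polynomial guarantee.

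## Appendix

### A. Proof of Lemma 4

Fix a query and consider only its first $\Lambda$ transmissions. Include the random choices of the policy in the history.

*Independent indicators.* Let $\beta$ be a block and $I$ a phase of its level. Let $S(\beta,I)$ be the set of colors of those nodes of $\beta$ that are endpoints of a transmission made before $I$. Each transmission contributes at most one color. Pad this set to exactly $\Lambda$ colors by a fixed rule.

Let $\xi(\beta,I)$ indicate that the color drawn by $\beta$ in $I$ lies in the padded set. The set is determined before the draw. Hence, given the past and all other draws made at that time, $\xi(\beta,I)$ is Bernoulli with mean $\Lambda/q$. These indicators are therefore mutually independent. Given the history up to any stopping time, the indicators of phases that start later have the same independent law.

*Hot phases.* Say that $\beta$ is *hot* in $I$ if $\xi(\beta,I)=1$, or if two distinct child blocks of $\beta$ are both hot in one phase $J\subseteq I$ of their level. Put
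$$p=\frac{2\Lambda}{q}=\frac1{24\Lambda^2g}.$$
A block is hot in a given phase with probability at most $p$. This is clear at level 1. At higher levels, the events for distinct children depend on disjoint sets of indicators. There are $g$ subphases and at most $m^2/2$ pairs of children, so induction gives the bound
$$\frac p2+g\,\frac{m^2}2\,p^2\le p.$$

*Three unlikely events.*

- $E_1$: some block is hot in one of the $g$ phases of its level that follow the phase containing some transmission. The time of each transmission is a stopping time, and there are at most $m$ blocks. So $\mathbb P(E_1)\le\Lambda mgp\le1/24$.
- $E_2$: two transmissions in slot 1 of the same frame enter lanes $i,i'$ of distinct relays $u,u'$, and $i+\sigma_u=i'+\sigma_{u'}$ in that frame. The shifts are revealed after slot 1. So $\mathbb P(E_2)\le\binom\Lambda2/G\le1/16$.
- $E_3$: the level-$r$ block is hot in a phase that meets the window. There are at most $g+1$ such phases. So $\mathbb P(E_3)\le2gp\le1/12$.

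These bounds sum to less than $1/4$. It suffices to show that a witness in the window forces one of the three events.

Suppose that there is such a witness and that $E_1$ and $E_2$ fail. We prove the following claim by induction on the level: *if the witness leaves block $\beta$ toward the output during phase $I$, then $\beta$ is hot in $I$.*

The part of $W$ inside $\beta$ is connected, and links inside a block preserve color. All witness nodes in $\beta$ thus have the color drawn in $I$. If a witness transmission with an endpoint in $\beta$ was made before $I$, this color belongs to $S(\beta,I)$. Then $\xi(\beta,I)=1$, as required.

Otherwise all such transmissions are made during $I$, since none is later than the one leaving $\beta$. There are two cases.

If $\beta$ has level 1, then $I$ is a single frame. Two of its relays are entered and left in that frame. Links between operations preserve lanes, so both relays lead to the same lane. This is $E_2$, which we excluded.

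If $\beta$ has a higher level, the witness leaves two child blocks $\beta_1,\beta_2$ in phases $J_1,J_2\subseteq I$. By induction, they are hot in those phases. If $J_1$ preceded $J_2$, then $\beta_2$ would be hot within $g$ phases after the transmission leaving $\beta_1$, which is $E_1$. The reverse order is excluded in the same way. So $J_1=J_2$, and $\beta$ is hot in $I$.

This proves the claim. Applied to the level-$r$ block, it gives $E_3$. ∎

### B. Proof of Theorem 5

Execute the operations in path order, carrying the operands of each just before it is executed. Only $F_1,\dots,F_r$ and one further operation can be occupied at once. Hence $\omega\le r+1$.

For the lower bound, take the ladder with $k=2$, $q=\lfloor(n-7)/(2r)\rfloor$ and $M=24m$. It has $2rq+7\le n$ nodes, and we add isolated ones. The first input is generated at $o$ and the second at the key source. Restrict $F_j$ to $U_j$, $C$ to $\{b_0,b_1\}$, and $F'_j$ to $Z_j$.

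For each $j$, add a class of links from $u_{j,c}$ to $z_{j,c}$. The link of the current color opens with capacity $2\kappa$ in the slot in which the spine leaves $U_j$. As in Theorem 1, a policy that knows the coin clears every frame using at most a fraction $M/\kappa\le1-\epsilon$ of each resource.

Give weight $1/2$ to the two classes incident to $\{a_0,a_1\}$, and weight 1 to every other class. The weights sum to $m$. Let $V$ be the total weight of the transmissions of a query in its window.

A fast query carries a packet for each of the $m$ arcs. Each such journey has weight at least 1, with equality only on the direct route. So $V\ge m$ for a fast query. If $V>m$, then $V\ge m+1/2$.

Suppose that $\bar B<T=(q-1)^r$, and apply Lemma 1 with $\eta=1/M$. Then
$$\tfrac12\,\mathbb P(\text{fast},\,V>m)\le\mathbb EV-m\,\mathbb P(\text{fast})\le3m/M=1/8.$$
So the query is fast with $V=m$ with probability at least $3/4-1/M>1/2$.

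On this event, each arc is carried exactly once, by its direct route, and there are no other transmissions. Each operation thus receives its operands at a single node and sends its results from that node. This gives conditions 1 and 2 of regularity. The transmission from $u_{j,c}$ to $z_{j,c}$ gives condition 3. We have contradicted Lemma 2. ∎

### C. Proof of Theorem 6

*Part (i).* Put $j=\lceil2/\epsilon\rceil$. Let each operation mark one incoming arc. The marked arcs divide the inputs and operations into disjoint paths, called *strands*, each starting at an input. The *depth* of a strand is the number of unmarked arcs between it and the last operation. For an offset $i\in\{0,\dots,j-1\}$, call a strand *parked* if its depth is positive and congruent to $i$ modulo $j$.

Given an embedding and an offset, evaluate the parked strands in decreasing order of depth. After evaluating each one, send its result backward along the network paths of the strand to its source. Then evaluate the strand of depth 0 and deliver its result.

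To evaluate a strand, take its operations in order. For each, carry the marked operand, fetch the other operands one at a time, and execute. An operand from a parked strand is fetched from the source of that strand, by retracing its paths and then carrying its own arc. Any other operand is evaluated recursively and then carried.

The recursion involves at most $j$ strands at once, and each keeps packets at no more than one operation node. Apart from these and one moving packet, all packets are at sources. A configuration is therefore determined by the offset, one of at most $4m$ steps, and at most $j+1$ nodes. Taking all these configurations gives $|\mathcal X|\le4jmn^{j+1}$ and $L\le3mn$.

Now choose the offset uniformly. The path of a marked arc is traversed three times with probability at most $1/j$, and once otherwise. Expected resource use thus grows by a factor of at most $1+2/j\le1+\epsilon$. Condition (1) holds for these routes with slack $\epsilon^2$. Lemma 3 gives
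$$B(t)\le252\,j\,m^2n^{j+4}\,wR/\epsilon^2,$$
which proves (i).

*Part (ii).* Put $\ell=\lceil\log_2(2r)\rceil$ and $f=2^\ell\ge2r$. Let $H_0$ be the top of $H$, a balanced tree of height $r\ell$. Each input of $H_0$ stands for a subtree of $H$. Place all inputs of that subtree at one source node.

Build the tree network for $H_0$, using blocks that span $\ell$ consecutive heights. Each block has $f$ child blocks or, at level 1, $f$ relays. Take
$$M=96r\ell,\qquad\kappa=M+1,\qquad\Lambda=64m,\qquad g=\lfloor n/(100m)^6\rfloor.$$
Give each source processor capacity $k\kappa G$, so that its subtree can be embedded there. The instance is admissible because $1/\kappa\ge1/(100r\ell)\ge\epsilon$. As in Theorem 3, it has at most $n$ nodes before padding.

Suppose that $\bar B<T=g^r$, and apply Lemma 1 with $\eta=1/M$. As before, $\mathbb P(Y_e\ge2)\le3/M$, and the query makes more than $\Lambda$ transmissions in its window with probability at most $1/8$.

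Whether an input of $H_0$ is clean depends on $2r\ell+2\le4r\ell$ classes. Each input thus fails to be clean with probability at most $1/8$. By Markov's inequality, more than half of the inputs are clean with probability at least $3/4$.

Call a block of level 1 *good* if it has at least two clean inputs. Call a higher block good if it has at least two good children. Below a level-$j$ block that is not good, the fraction of clean inputs is at most $j/f$. This is immediate for $j=1$. For larger $j$, at most one child is good, so induction bounds the fraction by $1/f+(j-1)/f$.

Since $r/f\le1/2$, the level-$r$ block is good whenever more than half of the inputs are clean. In that case, choose two good children recursively, and two clean inputs in each level-1 block reached. For a fast query, $(*)$ shows that the paths of these inputs give a witness. The event of Lemma 4 therefore has probability at least $1-1/M-1/8-1/4>1/4$, a contradiction. ∎
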